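# Minimum entropy production for robust generation: An exact law for low-noise Langevin samplers with auxiliary coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport gives the least entropy production needed to carry a prior $\mu$ to a target $q$ in time $\tau$ at temperature $T$. We determine how much is needed when the output must also be insensitive to errors in the initial distribution. Let $\mu$ and $q$ be compactly supported distributions on $\mathbb R^d$ smoothed by Gaussians of widths $\sigma_0$ and $\sigma_1$, and let $T\tau\le2\sigma_0\sigma_1$. Consider overdamped Langevin dynamics with arbitrary finite-energy forces and at least two auxiliary coordinates. As the worst-case response tends to zero, the least entropy production tends to
$$\frac1{T\tau}\iint|x-y|^2\mu(dx)\,q(dy)-H(\mu)-H(q)+d\ln(\pi T\tau),$$
where $H$ is the differential entropy. The excess over optimal transport is the deficit in the entropy form of the Blaschke–Santaló inequality. For an isotropic Gaussian prior and $d\ge16$, the formula also holds without auxiliary coordinates, up to $7/\sqrt d$ times its first term. For that prior, with auxiliary coordinates, we locate the cost at every noise level to within $3d/2$. If the target is also an isotropic Gaussian, we find the whole trade-off curve.

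## I. Introduction

A diffusion model turns samples of a prior into samples of data by integrating a Langevin equation, or an ordinary differential equation with the same marginals [2,3]. Stochastic thermodynamics measures the cost of this process by its entropy production, whose minimum between two given distributions is set by the 2-Wasserstein distance [4,5]. That minimum depends only on the two marginals. It does not describe what a sampler produces when it is started from the wrong distribution.

Ikeda, Uda, Okanohara and Ito [1] brought this question into thermodynamics. They introduced a response function, which compares the 1-Wasserstein error of the output with the $\chi^2$ error of the input. For deterministic samplers they bounded it from above by the dissipation. They proposed optimal transport as the most robust protocol because it minimizes that bound, and they pointed out that a lower bound on the response was missing.

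A deterministic sampler cannot forget its input, and we will see that all exact deterministic samplers have the same worst-case response. Noisy samplers can forget. Rates of forgetting are known for particular samplers [6,7], and samplers whose output is independent of their input are used for reward fine-tuning [8]. Known energy-speed-accuracy relations concern the error of the nominal output [9,10], and thermodynamic correlation inequalities bound the dissipation by the decay of correlations [11,12]. To our knowledge, the least entropy production of a sampler that forgets has not been determined.

In this paper we determine it for Gaussian-smoothed, compactly supported distributions, when $T\tau\le2\sigma_0\sigma_1$ and two auxiliary coordinates are available. The auxiliary coordinates share the heat bath with the data coordinates, and their dissipation is counted. Apart from one Gaussian case, robust generation costs strictly more than optimal transport. The cost is approached along a noisy version of the conditional optimal transport schedule.

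Section II defines the samplers and their response, and Sec. III collects the known results that we use. Section IV states and proves the main result. Section V discusses earlier work and open cases. The appendices contain the construction of the memory and the proofs of three complementary theorems.

## II. Langevin samplers and their response

### A. Protocols

We write $\xi$ for a standard Gaussian vector, independent of the other variables in the same expression, and $\|\cdot\|$ for the $L^2$ norm of a random vector. For $\sigma>0$, let $\mathcal G(\sigma)$ be the set of laws of $U_0+\sigma\xi$ with $U_0$ bounded. An early-stopped diffusion model of bounded data has a target of this form. We write $V_q$ for the trace of the covariance of $q$, and $H(q)=-\int q\ln q$.

The state $Z_t=(X_t,Y_t)\in\mathbb R^d\times\mathbb R^k$ consists of data coordinates and $k\ge0$ auxiliary coordinates. It obeys
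$$dZ_t=f_t(Z_t)\,dt+\sqrt{2T}\,dW_t,\qquad 0\le t\le\tau. \tag{1}$$
A *protocol from $\mu$ to $q$* is a Markov weak solution of Eq. (1) with the following properties:

- The force $f$ is measurable and $\mathbb E\int_0^\tau|f_t(Z_t)|^2dt<\infty$. It need not be conservative.
- $Z_0$ has finite second moment and finite entropy, and $Y_0$ is independent of $X_0$.
- $X_0\sim\mu$ and $X_\tau\sim q$.

### B. Response function

Suppose that $X_0$ is drawn from $\tilde\mu$ instead of $\mu$, with the transition law unchanged. Let $\tilde q$ be the resulting output and $D_0=\int(\tilde\mu-\mu)^2/\mu$. The worst-case response is
$$\eta:=\sup_{0<D_0<\infty}\frac{\mathcal W_1(\tilde q,q)^2}{D_0}=\sup_{\varphi\in\mathrm{Lip}^1}\operatorname{Var}\big(\mathbb E[\varphi(X_\tau)\mid X_0]\big). \tag{2}$$
For the second equality, use Kantorovich–Rubinstein duality and
$$\int\varphi\,d(\tilde q-q)=\mathbb E\big[(\tilde\mu/\mu-1)(X_0)\,\mathbb E[\varphi(X_\tau)\mid X_0]\big].$$
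The Cauchy–Schwarz inequality is sharp here, because $\tilde\mu/\mu-1$ can be a small multiple of any bounded centered function.

The last expression in Eq. (2) makes sense for any pair $(X_0,X_\tau)$ with $X_\tau\in L^2$. It vanishes for independent pairs, and $\sqrt\eta$ is 1-Lipschitz in $X_\tau$ for the $L^2$ norm. If $F(X_0)$ is centered, summing over coordinates gives
$$\big|\mathbb E[F(X_0)\cdot G(X_\tau)]\big|\le\sqrt{d\eta}\;\|F(X_0)\|\operatorname{Lip}(G). \tag{3}$$

If $X_\tau$ is a function of $X_0$, then $\eta=\sup_\varphi\operatorname{Var}_q\varphi$, the largest value possible for the target $q$. This applies to the optimal transport map and to every exact probability flow.

## III. Stochastic thermodynamics and optimal transport

### A. Entropy production and time reversal

Let $P_t$ be the density of $Z_t$, and let $v_t=f_t-T\nabla\ln P_t$ be the velocity field. The entropy production is
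$$S=\frac1T\int_0^\tau\mathbb E|v_t(Z_t)|^2\,dt. \tag{4}$$
Let $v^X$ be the data block of $v$, and let $S^X\le S$ be its contribution. Rescaling time changes neither $S$ nor $\eta$, so only the product $T\tau$ matters. We state the theorems for general $T$. **In this subsection and in all proofs, $T=1$.** We use four known facts.

**(F1) Time reversal** [14,15]. For a protocol, $\int_0^\tau\mathbb E|\nabla\ln P_t(Z_t)|^2dt<\infty$. The process $Z_{\tau-s}$ solves Eq. (1) with force $(-v+\nabla\ln P)_{\tau-s}$ and a Brownian motion $\bar W$ of its own filtration.

Averaging the two equations gives the forward-backward decomposition of Lyons and Zheng [16],
$$X_\tau-X_0=\int_0^\tau v_t^X\,dt+\frac{W_\tau^X-\bar W_\tau^X}{\sqrt2}. \tag{5}$$
The same decomposition on a subinterval gives
$$\|X_t-X_s\|\le\int_s^t\|v^X_{t'}\|\,dt'+\sqrt{2d(t-s)}. \tag{6}$$

**(F2) Existence** [17,18]. Suppose that a weakly continuous path of densities satisfies $\partial_tP+\nabla\cdot(vP)=0$ and $\iint(|v|^2+|\nabla\ln P|^2)P<\infty$. Then Eq. (1) with $f=v+\nabla\ln P$ has a Markov weak solution with marginals $P_t$.

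**(F3) Girsanov inequality** [19,20]. Let $W$ be a $d$-dimensional Brownian motion, $\gamma=\mathcal N(0,\frac\tau2I)$, and $\hat\psi(x)=\ln\int e^{\psi(x+y)}\gamma(dy)$. If $A_0$ is measurable at time $0$ and $g$ is adapted, then
$$\mathbb E\,\psi\Big(A_0+\frac{W_\tau}{\sqrt2}+\int_0^\tau g_t\,dt\Big)\le\mathbb E\,\hat\psi(A_0)+\int_0^\tau\mathbb E|g_t|^2dt, \tag{7}$$
whenever the terms are integrable.

**(F4) Föllmer process** [14,20]. For $q\in\mathcal G(\sigma)$, set $g_t(a)=\frac12\nabla\ln\mathbb E[(q/\gamma)(a+W_{\tau-t}/\sqrt2)]$ and solve
$$dA_t=g_t(A_t)\,dt+dW_t/\sqrt2 \tag{8}$$
from $A_0=0$. Then $A_t$ has the law of $\frac t\tau U+\sqrt{t(\tau-t)/(2\tau)}\,\xi$ with $U\sim q$. The process $g_t(A_t)$ is a martingale, and $\int_0^\tau\mathbb E|g_t(A_t)|^2dt=D_{\rm KL}(q\|\gamma)$.

Call a vector field *regular* on a compact time interval if it is smooth, its first two spatial derivatives are bounded, and its time derivative grows at most linearly in space. The mean of an exponential tilt of a compactly supported law has bounded derivatives in the tilt. This gives two families of regular fields.

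First, the drift in (F4) is regular on $[0,\tau]$. The expectation defining it is an average over $U_0$ of exponentials of quadratic polynomials in $(a,U_0)$. Their coefficients are smooth in $t$, because $t/\tau+(\tau-t)/(2\sigma^2)>0$.

Second, consider a *Gaussian path* $\zeta_t=L_tU_0+K_t\xi$, with $U_0$ bounded, $L_t$ and $K_t$ smooth matrices, and $K_tK_t^\top>0$. Its score and its velocity $\mathbb E[\dot\zeta_t\mid\zeta_t=x]$ are regular. By (F2) and Jensen's inequality, its marginals can be followed with a Lipschitz force and entropy production at most $\int\mathbb E|\dot\zeta_t|^2dt$. By synchronous coupling, the transition operator of this process multiplies Lipschitz constants by a finite factor.

### B. Minimum entropy production

Every protocol satisfies [4,5]
$$S\ge\mathcal W_2(\mu,q)^2/(T\tau). \tag{9}$$
For centered $\mu$ and $q$, and $\gamma=\mathcal N(0,\frac{T\tau}2I)$, Fathi's symmetrized Talagrand inequality [13] reads
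$$\mathcal W_2(\mu,q)^2/(T\tau)\le D_{\rm KL}(\mu\|\gamma)+D_{\rm KL}(q\|\gamma). \tag{10}$$
It is equivalent to the functional Blaschke–Santaló inequality. Equality holds only for Gaussians whose covariances have product $(T\tau/2)^2I$.

## IV. Main result

### A. Speed-accuracy relations for robust generation

Let $S_k(\epsilon)$ be the infimum of $S$ over protocols from $\mu$ to $q$ with $k$ auxiliary coordinates and $\eta\le\epsilon$. The cost of robust generation is $S_k^*=\lim_{\epsilon\downarrow0}S_k(\epsilon)$. Put
$$\mathcal E=\iint|x-y|^2\mu(dx)\,q(dy),\qquad \mathcal C=\frac{\mathcal E}{T\tau}-H(\mu)-H(q)+d\ln(\pi T\tau). \tag{11}$$
For centered $\mu$ and $q$, the quantity $\mathcal C$ is the right-hand side of Eq. (10).

**Theorem 1.** *Let $\mu\in\mathcal G(\sigma_0)$, $q\in\mathcal G(\sigma_1)$ and $T\tau\le2\sigma_0\sigma_1$.*

*(a) Every protocol, with any $k\ge0$, satisfies*
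$$S\ge\frac{\mathbb E|X_\tau-X_0|^2}{T\tau}-H(\mu)-H(q)+d\ln(\pi T\tau)+\frac{T\tau}2\,\mathbb E\big[\nabla\ln\mu(X_0)\cdot\nabla\ln q(X_\tau)\big]. \tag{12}$$
*In particular,*
$$S+\Lambda\sqrt\eta\ge\mathcal C,\qquad\Lambda=\frac{2\sqrt{dV_\mu}}{T\tau}+\frac{T\tau d}{2\sigma_0}\operatorname{Lip}(\nabla\ln q). \tag{13}$$

*(b) For every $k\ge2$,*
$$S_k^*=\mathcal C. \tag{14}$$

The extra dissipation required for robustness is thus the deficit in Eq. (10) for the centered distributions. It is positive unless both distributions are Gaussian and $T\tau=2\sigma_0\sigma_1$. Equation (13) is also a lower bound on the response: a protocol with $S<\mathcal C$ has $\eta\ge(\mathcal C-S)^2/\Lambda^2$.

In high dimension, the auxiliary coordinates can be dropped at a small cost.

**Theorem 2.** *Let $\mu=\mathcal N(0,\sigma_0^2I)$, $q\in\mathcal G(\sigma_1)$, $T\tau\le2\sigma_0\sigma_1$ and $d\ge16$. Then*
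$$\mathcal C\le S_0^*\le\mathcal C+\frac7{\sqrt d}\,\frac{\mathcal E}{T\tau}.$$

The next estimate holds at every noise level, uniformly in the width of the target.

**Theorem 3.** *Let $\mu=\mathcal N(0,\sigma_0^2I)$, $q\in\mathcal G(\sigma_1)$ and $k\ge2$, with $T\tau>0$ arbitrary. Put $\sigma_*=T\tau/(2\sigma_0)$, and let $I_*$ be the mutual information between $U\sim q$ and $U+\sigma_*\xi$. Then*
$$\frac{\mathcal E}{T\tau}-I_*-\frac{3d}2\le S_k^*\le\frac{\mathcal E}{T\tau}-I_*.$$
*The lower bound also holds for $k=0,1$.*

For isotropic Gaussians we obtain the whole trade-off.

**Theorem 4.** *Let $\mu$ and $q$ be Gaussian with covariances $\sigma_0^2I$ and $\sigma_1^2I$. Let $k\ge2$ and $0<\rho<1$, and put $\Omega=2\sigma_0\sigma_1/(T\tau)$, with $T\tau>0$ arbitrary. Then*
$$S_k(\rho^2\sigma_1^2)=\frac{\mathcal W_2(\mu,q)^2}{T\tau}+d\max_{0\le z<1}\Big\{\frac{\Omega z(1-\rho)}{1+\rho(1-z)}+\ln(1-z)\Big\}. \tag{15}$$

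### B. Proofs of the main result

We prove Theorem 1 here, and Theorems 2–4 in Appendices B–D. We begin with two symmetries. The second is the classical Appell transformation.

**Lemma 1.** *(a) Subtracting from $X_t$ the linear interpolation of $\mathbb EX_0$ and $\mathbb EX_\tau$ preserves $\eta$. It lowers both $S$ and $\mathcal E/\tau$ by $|\mathbb EX_\tau-\mathbb EX_0|^2/\tau$.*

*(b) For every protocol $Z$ and every $\lambda>0$, there is a protocol $\tilde Z$ of the same duration with $\tilde Z_0=\lambda Z_0$ and $\tilde Z_\tau=Z_\tau/\lambda$. The quantity*
$$S^X-\big(\mathbb E|X_0|^2+\mathbb E|X_\tau|^2\big)/\tau$$
*is the same for $Z$ and $\tilde Z$, and so is its analogue for the auxiliary block.*

*Proof.* Part (a) follows from $\int\mathbb Ev_t^Xdt=\mathbb E(X_\tau-X_0)$.

For (b), put $\ell_t=(1-t/\tau)/\lambda+\lambda t/\tau$ and $s(t)=\int_0^t\ell^{-2}$, so that $s(\tau)=\tau$. The process $\tilde Z_{s(t)}=Z_t/\ell_t$ solves Eq. (1), with velocity $\ell v-\dot\ell Z$. We have $\frac d{dt}\mathbb E|X_t|^2=2\mathbb E[X_t\cdot v_t^X]$ and $\frac d{dt}(\dot\ell/\ell)=-(\dot\ell/\ell)^2$. Therefore
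$$\tilde S^X=\int_0^\tau\mathbb E\Big|v_t^X-\frac{\dot\ell}\ell X_t\Big|^2dt=S^X-\Big[\frac{\dot\ell}\ell\,\mathbb E|X_t|^2\Big]_0^\tau.$$
The ratio $\dot\ell/\ell$ equals $(\lambda^2-1)/\tau$ at $t=0$ and $(1-\lambda^{-2})/\tau$ at $t=\tau$, which gives the claim. The auxiliary block is treated in the same way. ∎

#### 1. The lower bound

We test the velocity against the difference of a forward and a backward martingale. When the output is independent of the input, the two are uncorrelated, and their contributions add.

**Lemma 2.** *Fix a protocol and $\kappa\in\mathbb R$, and set*
$$A_0=\kappa X_0,\quad B_0=(1-\kappa)X_0,\quad A_\tau=(1-\kappa)X_\tau,\quad B_\tau=\kappa X_\tau.$$
*Let $\phi$ and $\psi$ be convex with Lipschitz gradients, with $\hat\psi(A_0)$ and $\hat\phi(B_\tau)$ integrable. Then*
$$\begin{aligned}S^X\ge\mathbb E\Big[&\psi(A_\tau)-\hat\psi(A_0)+\nabla\psi(A_\tau)\cdot(B_\tau-B_0)\\&+\phi(B_0)-\hat\phi(B_\tau)+\nabla\phi(B_0)\cdot(A_0-A_\tau)+\tfrac\tau2\nabla\phi(B_0)\cdot\nabla\psi(A_\tau)\Big].\end{aligned} \tag{16}$$

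*Proof.* Put $G=\frac12\nabla\psi(A_\tau)$ and $F=\frac12\nabla\phi(B_0)$, and let $g_t=\mathbb E[G\mid Z_t]$ and $h_t=\mathbb E[F\mid Z_t]$. By the Markov property, $g$ is a forward martingale, $h$ is a backward martingale, and $\mathbb E[g_t\cdot h_t]=\mathbb E[G\cdot F]$. Expanding $|v^X-g+h|^2\ge0$ gives
$$S^X\ge\int_0^\tau\mathbb E\big[2v^X\!\cdot g-|g|^2\big]dt+\int_0^\tau\mathbb E\big[-2v^X\!\cdot h-|h|^2\big]dt+2\tau\,\mathbb E[G\cdot F]. \tag{17}$$

Let $N=W_\tau^X/\sqrt2$. The velocity is a function of $Z_t$, and $\bar W$ is independent of $Z_\tau$. Hence Eq. (5) gives
$$\int_0^\tau\mathbb E[v^X\!\cdot g]\,dt=\mathbb E\big[G\cdot(X_\tau-X_0-N)\big].$$
Apply Eq. (7), and bound $\psi$ from below by its tangent plane at $A_\tau$. Since $\mathbb E[G\cdot g_t]=\mathbb E|g_t|^2$, we obtain
$$\mathbb E\hat\psi(A_0)+\int_0^\tau\mathbb E|g|^2dt\ge\mathbb E\psi(A_\tau)+2\,\mathbb E\big[G\cdot(A_0-A_\tau+N)\big]+2\int_0^\tau\mathbb E|g|^2dt.$$
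Eliminating $\mathbb E[G\cdot N]$ between the last two displays yields
$$\int_0^\tau\mathbb E\big[2v^X\!\cdot g-|g|^2\big]dt\ge\mathbb E\big[\psi(A_\tau)-\hat\psi(A_0)+2G\cdot(B_\tau-B_0)\big].$$

By (F1), the same argument applies to the reversed process, whose velocity is $-v$. It bounds the second integral in Eq. (17) from below by $\mathbb E[\phi(B_0)-\hat\phi(B_\tau)+2F\cdot(A_0-A_\tau)]$. Adding the three terms proves Eq. (16). ∎

*Proof of Theorem 1(a).* We prove Eq. (12) with $S^X$ in place of $S$. The transformation of Lemma 1(b) preserves $\mathbb E[X_0\cdot X_\tau]$, the sum $H(\mu)+H(q)$, and the product of the two scores. It therefore preserves the inequality. Taking $\lambda^2=\sigma_1/\sigma_0$, we may assume that both widths equal $\sigma$, with $\sigma^2\ge\tau/2$.

The function $\ln q(x)+|x|^2/(2\sigma^2)$ is the logarithm of a Laplace transform, so it is convex. Hence $\psi=\ln(q/\gamma)$ is convex, and so is $\phi=\ln(\mu/\gamma)$. Also $\hat\phi(0)=\hat\psi(0)=0$.

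Use Lemma 2 with $\kappa=0$, and substitute $\nabla\psi=\nabla\ln q+2x/\tau$ and $\nabla\phi=\nabla\ln\mu+2x/\tau$. The terms containing exactly one score cancel, which leaves
$$S^X\ge D_{\rm KL}(\mu\|\gamma)+D_{\rm KL}(q\|\gamma)-\frac2\tau\mathbb E[X_0\cdot X_\tau]+\frac\tau2\mathbb E\big[\nabla\ln\mu(X_0)\cdot\nabla\ln q(X_\tau)\big].$$
This is Eq. (12).

In the original coordinates, $\mathbb E|X_\tau-X_0|^2=\mathcal E-2\mathbb E[(X_0-\mathbb EX_0)\cdot X_\tau]$. The vector $\nabla\ln\mu(X_0)$ is centered and has norm at most $\sqrt d/\sigma_0$. Two applications of Eq. (3) now give Eq. (13). ∎

#### 2. The upper bound

The proof of Lemma 2 suggests splitting the position as $x=a+b$. The part $a$ should evolve autonomously forward in time, and the part $b$ autonomously backward in time. The sampler must then remember the difference $a-b$. The next proposition shows that two thermal coordinates can do so at negligible cost.

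**Proposition 3.** *Let $g_t$ and $h_t$ be regular on $[0,\tau]$, and let $0\le\kappa<1$. Let $R_t$ be a $\mathcal W_2$-continuous path of laws of $(a,b)\in\mathbb R^{2d}$, and let $p_t$ be the law of $a+b$. Assume the following.*

1. *For $0<t<\tau$, $R_t$ has a smooth positive density whose score is regular on compact subintervals, and*
$$\partial_tR+\nabla_a\cdot\big(g_t(a)R\big)-\nabla_b\cdot\big(h_t(b)R\big)=\tfrac14\big(\nabla_a^2-\nabla_b^2\big)R. \tag{18}$$
2. *Under $R_0$ we have $a=\kappa(a+b)$, and under $R_\tau$ we have $b=\kappa(a+b)$.*
3. *The Fisher information of $p_t$ is bounded on $[0,\tau]$.*

*Then for every $\epsilon>0$ and all sufficiently small $r>0$, there is a protocol from $p_0$ to $p_\tau$ with $k=2$ such that*
$$S\le\int_0^\tau\!\!\int|g_t(a)-h_t(b)|^2\,dR_t\,dt+\epsilon,\qquad\|(1-\kappa)X_\tau-A^*_\tau\|\le\epsilon. \tag{19}$$
*Here $A^*$ solves Eq. (8) from $A_0^*=\kappa X_0$, driven by a Brownian motion independent of $Z_0$. At times $0$ and $\tau$, $Y$ has law $\mathcal N(0,r^2I)$ and is independent of $X$.*

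The proof is in Appendix A.

*Proof of Theorem 1(b).* Equation (13) gives $S_k^*\ge\mathcal C$. For the converse, Lemma 1(a) lets us center $\mu$ and $q$.

Let $g_t$ and $\alpha_t$ be the drift and the law at time $t$ of the Föllmer process of $q$. Let $h_t$ and $\beta_t$ be the drift and the law at time $\tau-t$ of the Föllmer process of $\mu$. Then
$$\partial_t\alpha+\nabla\cdot(g\alpha)=\tfrac14\nabla^2\alpha,\qquad\partial_t\beta-\nabla\cdot(h\beta)=-\tfrac14\nabla^2\beta.$$
The product $R_t=\alpha_t\otimes\beta_t$ therefore solves Eq. (18), with $R_0=\delta_0\otimes\mu$ and $R_\tau=q\otimes\delta_0$. By (F4), $R_t$ is the law of a Gaussian path on compact subintervals of $(0,\tau)$. The law $p_t$ is a Gaussian mixture of width bounded away from zero. Thus Proposition 3 applies with $\kappa=0$.

The two drifts are independent under $R_t$. They are centered, because each is a martingale whose time integral has mean zero. Hence
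$$\int_0^\tau\!\!\int|g-h|^2\,dR_t\,dt=D_{\rm KL}(q\|\gamma)+D_{\rm KL}(\mu\|\gamma)=\mathcal C.$$
Since $A^*_\tau$ is independent of $X_0$, Eq. (19) gives $\sqrt\eta\le\epsilon$ and $S\le\mathcal C+\epsilon$. Any further auxiliary coordinates can rest in equilibrium. ∎

This construction did not use $T\tau\le2\sigma_0\sigma_1$. Thus
$$S_2^*\le\mathcal C\quad\text{for all }\mu\in\mathcal G(\sigma_0),\ q\in\mathcal G(\sigma_1)\text{ and }T\tau>0. \tag{20}$$

### C. Optimality in the noise schedule

Up to a vanishingly small change of the time parameter, the data marginals of these protocols are the laws of
$$\Big(1-\frac t\tau\Big)X+\frac t\tau\,U+\sqrt{\frac{Tt(\tau-t)}\tau}\;\xi,\qquad(X,U)\sim\mu\otimes q.$$
This is a stochastic interpolant [22]. It is the conditional optimal transport schedule [21] with added noise, whose variance is half that of a Brownian bridge at temperature $T$.

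The quantity $\mathcal E/\tau$ is the conditional kinetic action of that schedule [23], usually regarded as a tractable upper bound on $\mathcal W_2^2/\tau$. Theorem 1 gives it a meaning of its own: for $k\ge2$, it is the limit of $TS_k^*$ as $T\to0$.

## V. Discussions

### A. Comparison with earlier bounds and methods

Our results do not conflict with the inequality of Ref. [1]. That inequality concerns a deterministic sampler and the change of the 1-Wasserstein error during generation. Equation (2) measures the final error itself, in the worst case. The entropy production in Ref. [1] is that of the noising process, which by (F1) equals that of the corresponding reverse Langevin sampler. In the setting of Theorem 1, apart from the Gaussian equality case, protocols close to the minimum in Eq. (9) cannot have arbitrarily small worst-case response.

Equations (9) and (20) together recover Fathi's inequality for our class of distributions. Time reversal was used earlier in stochastic proofs of that inequality and of its dual, by Courtade, Fathi and Mikulincer [24] and by Lehec [25]. The new point here is that the right-hand side of Eq. (10) is itself the value of a physical optimization problem.

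Our memory uses Bennett's principle that a record can be written and removed reversibly [26]. Hidden states have been used to implement stochastic maps quasistatically [27], and finite-time demons have been optimized for prescribed joint marginals [28]. In our problem the duration is fixed, and the constraint is on the dependence of the output on the input.

### B. Limitations and future studies

The value $\mathcal C$ is a limit of infima. The protocols approaching it use increasingly stiff forces and impenetrable barriers, and they assume exact knowledge of $q$. We have not treated bounded forces or estimation error.

Theorem 1 is a low-noise statement, and standard reverse-time samplers typically use more noise than it allows. For non-Gaussian targets outside its range we have Theorem 3 and Eq. (20), but no exact formula. The exact cost for $k\le1$ in fixed dimension, and the full curve $S_k(\epsilon)$ for non-Gaussian targets, also remain open.

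## Appendix A: Proof of Proposition 3

**Step 1: A reference flow.** Use the coordinates $x=a+b$ and $m=a-b$, and put
$$u=\nabla_x\ln R=\tfrac12(\nabla_a+\nabla_b)\ln R,\qquad v=g(a)-h(b),\qquad w=g(a)+h(b)-u.$$
Equation (18) becomes $\partial_tR+\nabla_x\cdot(vR)+\nabla_m\cdot(wR)=0$. The identity that makes $a$ autonomous is
$$(v+u)+w=2g\big((x+m)/2\big). \tag{A1}$$

Fix a small $\delta>0$. On $[\delta,\tau-\delta]$ the field $(v,w)$ is regular, so its flow $(\mathsf x_t,\mathsf m_t)$, started from $R_\delta$, has law $R_t$. Take a grid $\delta=t_0<\dots<t_n=\tau-\delta$ of step $\Delta$. Below, $O(\cdot)$ for random vectors refers to the $L^2$ norm, with constants that may depend on $\delta$ but not on $\Delta$ or $r$.

Choose finitely many points $m_j$ and probability weights $\chi_j(m)\propto e^{-|m-m_j|^2/\varsigma}$. Given the flow, draw independent labels $J_i$ with probabilities $\chi_j(\mathsf m_{t_i})$. With enough points and small $\varsigma$,
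$$\|m_{J_i}-\mathsf m_{t_i}\|\le\Delta^2\qquad(0\le i\le n).$$
Regularity of $w$ then gives
$$m_{J_{i+1}}-m_{J_i}=\Delta\,w_{t_i}(\mathsf x_{t_{i+1}},m_{J_i})+O(\Delta^2). \tag{A2}$$

**Step 2: Motion at a fixed label.** For $t\in[t_i,t_{i+1}]$, let $p_t(x,j)$ be the law of $(\mathsf x_t,J_i)$. For each $j$ it satisfies the continuity equation in $x$ with velocity $\bar v=\mathbb E[v\mid\mathsf x_t,J_i]$.

To compute its score, let $\Xi$ be the map $(\mathsf x_t,\mathsf m_t)\mapsto(\mathsf x_t,\mathsf m_{t_i})$. Regularity gives $|D\Xi-I|+|D^2\Xi|\le C\Delta$ uniformly, so $\Xi$ is a diffeomorphism for small $\Delta$. The score of the law of $(\mathsf x_t,\mathsf m_{t_i})$ is
$$(D\Xi)^{-\top}\big(\nabla\ln R_t-\nabla\ln\det D\Xi\big).$$
Its $x$ component $\tilde u$ is therefore $u+O(\Delta)$.

The probabilities of $J_i$ depend only on $\mathsf m_{t_i}$, so $\nabla_x\ln p_t=\mathbb E[\tilde u\mid\mathsf x_t,J_i]$. Since $v+u$ is Lipschitz and $\mathsf m_t-m_{J_i}=O(\Delta)$, we obtain
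$$(\bar v+\nabla_x\ln p_t)(\mathsf x_t,J_i)=(v+u)_t(\mathsf x_t,m_{J_i})+O(\Delta). \tag{A3}$$

**Step 3: Two registers.** Let $\omega$ be the density of $\mathcal N(0,r^2)$, which represents a blank register. Take probability densities with smooth square roots on pairwise disjoint compact intervals, one for each label, and dilate them by $r$. Call the results $\omega_j$.

During *stage $i$*, which lasts for time $\Delta$, prescribe the density
$$\sum_jp_t(x,j)\,\omega_j(y)\,\omega(y')$$
and the velocity $(\bar v,0,0)$. By Jensen's inequality, its entropy production is at most $\int_{t_i}^{t_{i+1}}\!\int|v|^2dR_t\,dt$.

Next we *write* $J_{i+1}$ into the blank register. Let $p(x,j,j')$ be the law of $(\mathsf x_{t_{i+1}},J_i,J_{i+1})$. Its Fisher information in $x$ is finite, because $\nabla\ln\chi_j$ and $D\Xi$ are bounded. Let $P^0$ be the final density of stage $i$, and for $0\le s\le1$ put
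$$P^1=\sum_{j,j'}p(x,j,j')\,\omega_j(y)\,\omega_{j'}(y'),\qquad P^s=(1-s)^2P^0+\big(1-(1-s)^2\big)P^1.$$
This path has bounded Fisher information, by convexity. It is generated by the flux $2(1-s)\int_{-\infty}^{y'}(P^0-P^1)$ in the $y'$ direction alone. Since $P^s\ge(1-s)^2P^0$, its kinetic action is at most
$$4\int\frac{\max_{j'}\big|\int_{-\infty}^{y'}(\omega-\omega_{j'})\big|^2}{\omega(y')}\,dy'=C'r^2,$$
where $C'$ is finite and independent of $r$. We run this path in time $\Delta^3$, at cost at most $C'r^2/\Delta^3$.

We then *erase* $J_i$ by reversing the analogous path for $y$, which ends at $\sum_{j,j'}p(x,j,j')\,\omega(y)\,\omega_{j'}(y')$. The registers exchange roles, and stage $i+1$ begins. The first label is written, and the last label erased, in the same way with no other label present. In total there are $2n+2$ register operations, which take less than $\delta/2$ of time when $\Delta$ is small.

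Before the first write and after the last erasure, both registers are blank. There $X$ follows $p_t$, on $[0,\delta]$ and on $[\tau-\delta,\tau]$ respectively, with velocity $\mathbb E[v\mid x]$. We speed up the first piece, by a factor of at most two, so that the total duration is $\tau$. These two pieces cost at most $C_0\delta$, with $C_0$ independent of $\delta$.

By (F2), the concatenated density path defines a protocol, and
$$S\le\int_0^\tau\!\!\int|v|^2dR_t\,dt+C_0\delta+(2n+2)C'r^2/\Delta^3. \tag{A4}$$

**Step 4: The trajectories.** From the end of a write to the start of the corresponding erasure, the register has all its mass in the disjoint closed intervals. Almost surely it lies in their union at every rational time. By continuity of paths it stays in one interval. The protocol therefore stores a well-defined point $\hat m_i\in\{m_j\}$ for each $i$.

During stage $i$, the pair $(X,\hat m_i)$ has at each time the law of $(\mathsf x_t,m_{J_i})$. At the end of the next write, $(X,\hat m_i,\hat m_{i+1})$ has the law of $(\mathsf x_{t_{i+1}},m_{J_i},m_{J_{i+1}})$. Equations (A2) and (A3) involve only these single-time laws, so they hold for the protocol as well.

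Let $s_i$ be the starting time of stage $i$, and $s_n$ that of the last erasure. By Eq. (6), $X$ moves by $O(\Delta^{1/2})$ during a stage and by $O(\Delta^{3/2})$ during a register operation. The left-hand side of Eq. (A3) is the force on $X$. Writing $\Delta W_i$ for the increment of $W^X$ over stage $i$, we get
$$\begin{aligned}X_{s_{i+1}}-X_{s_i}&=\Delta\,(v+u)_{t_i}(X_{s_i},\hat m_i)+\sqrt2\,\Delta W_i+O(\Delta^{3/2}),\\ \hat m_{i+1}-\hat m_i&=\Delta\,w_{t_i}(X_{s_i},\hat m_i)+O(\Delta^{3/2}).\end{aligned}$$
By Eq. (A1), the variables $\hat A_i=(X_{s_i}+\hat m_i)/2$ satisfy
$$\hat A_{i+1}=\hat A_i+\Delta\,g_{t_i}(\hat A_i)+\Delta W_i/\sqrt2+O(\Delta^{3/2}).$$

Concatenate the pieces of $W^X$ from the stages, and add independent Brownian pieces of length $\delta$ at both ends. This gives a Brownian motion independent of $Z_0$, which we use to drive $A^*$. The values $A^*_{t_i}$ obey the same recursion, with the same order of error. With $L=\sup_t\operatorname{Lip}(g_t)$, which does not depend on $\delta$, the discrete Grönwall inequality gives
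$$\|\hat A_n-A^*_{\tau-\delta}\|\le e^{L\tau}\|\hat A_0-A^*_\delta\|+O(\Delta^{1/2}).$$

By assumption 2 and $\mathcal W_2$-continuity, both $\|\hat A_0-\kappa X_{s_0}\|$ and $\|\hat A_n-(1-\kappa)X_{s_n}\|$ are at most $\Delta^2$ plus a quantity that vanishes with $\delta$. By Eqs. (6) and (8), the displacements of $X$ and $A^*$ over the end pieces also vanish with $\delta$. Choosing first $\delta$, then $\Delta$, and finally $r$ in Eq. (A4) proves Eq. (19). ∎

## Appendix B: Proof of Theorem 2

The lower bound follows from Theorem 1(a). For the upper bound, we use two data coordinates as the registers.

Center $q$. Write $x=(x',x'')$, where $x''\in\mathbb R^2$ lies along the two directions of least variance of $q$. Primes denote the corresponding marginals. Then $V_{\mu''}+V_{q''}\le2\mathcal E/d$. Put $\theta=d^{-1/2}\le1/4$ and $K=\mathcal E/\tau$. For small $r<r_0$, run four steps.

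1. In time $\theta\tau$, shrink the width of $X''$ linearly from $\sigma_0$ to $r$, holding $X'$ in equilibrium. This costs at most $V_{\mu''}/(\theta\tau)$.
2. In time $(1-2\theta)\tau$, run the protocol behind Eq. (20) from $\mu'$ to $q'$, with registers $X''$. This costs at most $\mathcal C'+\epsilon$, where $\mathcal C'$ is Eq. (11) for these data.
3. In time $r_0$, expand the width of $X''$ linearly from $r$ to $r_0$, holding $X'$ in equilibrium. This costs at most $2r_0$.
4. In time $\theta\tau-r_0$, follow the Gaussian path $(U',(1-s)r_0\xi+sU'')$, $0\le s\le1$, with $U\sim q$. This costs at most $(V_{q''}+2r_0^2)/(\theta\tau-r_0)$.

After step 2, $X'$ is within $\epsilon$ in $L^2$ of a vector built only from noise independent of $X_0$. In step 3, $X''$ divided by its width is an Ornstein–Uhlenbeck process. Its initial value is damped by the factor $\exp(-\int\text{width}^{-2}dt)=e^{-1/r}$. The force on $X'$ in step 3 and the force in step 4 are Lipschitz, uniformly in $\epsilon$ and $r$. Synchronous coupling therefore gives $\eta\to0$ as $\epsilon,r\to0$ with $r_0$ fixed. Letting $r_0\to0$ afterwards, we obtain
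$$S_0^*\le\mathcal C'+2K/\sqrt d.$$

Entropy is subadditive, and the Gaussian maximizes it at fixed variance. Hence
$$H(\mu)+H(q)\le H(\mu')+H(q')+2\ln(\pi e\,\mathcal E/d).$$
It follows that
$$\mathcal C'\le\mathcal C+\frac{2\theta K}{1-2\theta}+2\ln\frac{eK}d\le\mathcal C+\frac{4K}{\sqrt d}+\frac{2K}d.$$
For $d\ge16$, the total excess over $\mathcal C$ is at most $7K/\sqrt d$. ∎

## Appendix C: Proof of Theorem 3

By Lemma 1(a), we may center $q$.

**Upper bound.** Let $q_s$ be the law of $sU+(1-s)\sigma_0\xi$, and put $\theta=\sigma_0/(\sigma_0+\sigma_*)$. Then $q_\theta$ is the law of $\theta(U+\sigma_*\xi)$, so
$$H(\mu)+H(q_\theta)-d\ln(\pi\theta\tau)=d+I_*.$$
Use Eq. (20) from $\mu$ to $q_\theta$ in time $\theta\tau$. Then follow the Gaussian path $q_{t/\tau}$ for the remaining time, which multiplies $\eta$ by at most a fixed factor. This gives
$$S_k^*\le\frac{(1+(1-\theta)^2)V_\mu+\theta^2V_q}{\theta\tau}-d-I_*+\frac{(1-\theta)(V_\mu+V_q)}\tau=\frac{\mathcal E}\tau-I_*.$$
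The last equality uses $2(1-\theta)V_\mu/(\theta\tau)=d$.

**Lower bound.** Apply Lemma 1(b) with $\lambda=\sqrt{\tau/2}/\sigma_0$. The prior becomes $\gamma$. The target $\tilde q$ becomes the law of $\sqrt{\tau/2}\,\hat U$, where $\hat U=U/\sigma_*$ has law $\hat q$.

Use Lemma 2 with $\kappa=0$, $\phi=0$ and the convex function $\psi=\ln[(\tilde q*\gamma)/\gamma]$. We have $\hat\psi(0)=0$ and
$$\psi\big(\sqrt{\tau/2}\,y\big)=\tfrac12|y|^2+\ln\int e^{-|y-y'|^2/2}\,\hat q(dy').$$
The cross term in Eq. (16) tends to zero with $\eta$, by Eq. (3). Undoing the transformation gives
$$S_k^*\ge\frac{\mathcal E}\tau-\frac d2+\mathbb E\ln\int e^{-|\hat U-y'|^2/2}\,\hat q(dy').$$

Let $\hat U_1$ be a conditionally independent copy of $\hat U$ given $\hat U+\xi$. By the Gibbs variational inequality, the last term is at least
$$-I(\hat U;\hat U_1)-\tfrac12\mathbb E|\hat U-\hat U_1|^2.$$
Data processing gives $I(\hat U;\hat U_1)\le I_*$. The quantity $\frac12\mathbb E|\hat U-\hat U_1|^2$ is the minimum mean-square error of estimating $\hat U$ from $\hat U+\xi$, so it is at most $d$. ∎

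## Appendix D: Proof of Theorem 4

By Lemma 1, it suffices to treat $\mu=q=\mathcal N(0,\sigma^2I)$ with $\sigma^2=\sigma_0\sigma_1$, under the constraint $\eta\le\rho^2\sigma^2$. Undoing this reduction adds $\mathcal W_2^2/\tau$ to $S^X$. For the protocols of Proposition 3, it changes the auxiliary contribution by $O(r^2)$. Write $\Psi(z,\rho)$ for the expression in braces in Eq. (15).

**Lower bound.** Let $\rho'=\mathbb E[X_0\cdot X_\tau]/(d\sigma^2)$. Equation (3) gives $|\rho'|\le\rho$. In Lemma 2 take $\phi(y)=\psi(y)=z|y|^2/\tau$, for which
$$\hat\psi(y)=\frac{z|y|^2}{\tau(1-z)}-\frac d2\ln(1-z).$$
Equation (16) becomes
$$\frac{S^X}d\ge\Omega z\Big[(1-\kappa)^2(1-2\rho'+z\rho')+2\kappa(1-\kappa)-\frac{\kappa^2}{1-z}\Big]+\ln(1-z).$$
With $\kappa/(1-\kappa)=\rho'(1-z)$, the right-hand side equals $\Psi(z,\rho')$. This is at least $\Psi(z,\rho)$, because $\Psi$ is nonincreasing in its second argument.

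**Upper bound.** Suppose first that $\Omega>(1+\rho)/(1-\rho)$. There is a unique $z\in(0,1)$ with
$$\Omega=\frac{(1+\rho(1-z))^2}{(1-\rho^2)(1-z)},$$
because the right-hand side increases from $(1+\rho)/(1-\rho)$ to infinity. Put
$$t_*=\frac{\tau(1-z)}z,\qquad c=\frac{z^2}{2\tau(1-z)(1-\rho^2)},\qquad\Gamma_t=c-\frac1{2(t+t_*)}+\frac1{2(\tau+t_*)}.$$
Take $g_t(a)=a/(t+t_*)$ and $h_t(b)=b/(\tau-t+t_*)$. Let $R_t$ be the centered Gaussian law under which the coordinate pairs of $(g_t(a),h_t(b))$ are independent, each with covariance matrix
$$\begin{pmatrix}\Gamma_t&\rho c\\ \rho c&\Gamma_{\tau-t}\end{pmatrix}.$$

We have $\Gamma_0=\rho^2c$ and $\Gamma_\tau=c$, and $\ln\Gamma_t$ is strictly concave. The matrix is therefore positive definite for $0<t<\tau$. By Fourier transformation, Eq. (18) reduces to $\dot\Gamma_t=1/(2(t+t_*)^2)$ and constancy of the off-diagonal entry, both of which hold.

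At $t=0$ we have $a=\rho(1-z)b$, and $a+b$ has covariance $\frac\tau2\Omega I=\sigma^2I$. The symmetric statements hold at $t=\tau$. Thus Proposition 3 applies with $\kappa/(1-\kappa)=\rho(1-z)$. The cost per coordinate is
$$2\int_0^\tau(\Gamma_t-\rho c)\,dt=\frac{z^2}{(1-z)(1+\rho)}+z+\ln(1-z)=\Psi(z,\rho).$$
Solving Eq. (8) shows that $A_\tau^*/(1-\kappa)$ is $\rho X_0$ plus independent Gaussian noise. By the Gaussian Poincaré inequality, the response of this variable is at most $\rho^2\sigma^2$. Hence $\sqrt\eta\le\rho\sigma+\epsilon/(1-\kappa)$.

If $\Omega\le(1+\rho)/(1-\rho)$, run this construction for a shorter time $\tau'$, with $2\sigma^2/\tau'$ slightly above $(1+\rho)/(1-\rho)$. Then $z$ and the cost are arbitrarily small. For the remaining time, rest in equilibrium, which costs nothing and does not increase $\eta$.

To meet the constraint $\eta\le\rho^2\sigma^2$ exactly, use the construction with $\rho_1<\rho$ and let $\rho_1\uparrow\rho$. The function $\max_z\Psi(z,\rho)$ is continuous in $\rho$, which completes the proof. ∎
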